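# Less Than One Knockoff per Feature: Fractional Knockoffs and Local Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff procedures give every feature at least one synthetic copy, and all the copies must be jointly exchangeable with the data. This requirement costs power, perturbs the fitted model and makes knockoffs hard to sample. We show that it can be dropped. We extend multi-knockoffs to any real number $\kappa>0$ of copies per feature: a secret random subset of the features is overwritten by decoys, an arbitrary algorithm ranks the features once, and the decoys in the ranking are counted. The false discovery rate (FDR) is controlled in finite samples whenever the decoy distributions for different small subsets are consistent. We construct such decoys for Gaussian features and for general distributions with weak average interactions, including sparse graphical models of any treewidth. Our main theorem covers linear, logistic and nonlinear regression with many weak effects. There, data with a bounded expected number $m$ of decoys are asymptotically indistinguishable from clean data. For every ranking algorithm, the decoys reproduce the calibration given by conditional randomization, with an error of order $m^{-1/2}$. On some Gaussian designs the limiting power exceeds $0.99$, while that of every multi-knockoff procedure is zero.

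## 1 INTRODUCTION

A learning algorithm fitted to features $X=(X_1,\dots,X_d)$ and an outcome $Y$ usually yields a ranking of the features. In a study of a polygenic trait, for instance, thousands of correlated variants each have a small effect, and a regression or a neural network orders them by apparent importance. The scientist must then decide where to cut the list. Ideally the cutoff would guarantee FDR control, need no further fitting, and leave the quality of the ranking intact.

When the feature distribution $P^X$ is known, Candès et al. (2018) offer two tools. The conditional randomization test (CRT) resamples one feature at a time and refits. It is expensive, and its $p$-values are dependent, so the procedure of Benjamini and Hochberg (1995) (BH) has no general guarantee. Model-X knockoffs need one fit and control FDR exactly, but the fit is made on a different problem, with $d$ additional random columns. They can be less powerful than the CRT even for independent features (Wang and Janson, 2022).

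Gimenez and Zou (2019) made the number $\kappa$ of copies per feature a parameter. Raising $\kappa$ lowers the minimum number of discoveries to $1/(q\kappa)$ at FDR level $q$, which helps when signals are few. They also found that it tightens the constraint on the knockoff distribution, and that power falls with $\kappa$ once signals are plentiful. This suggests that with many signals the best $\kappa$ lies below one. Their definition cannot reach that range, because it requires all features to be copied simultaneously.

Other remedies keep this requirement or replace it with a different cost. Improved constructions (Spector and Janson, 2022) and derandomization (Ren and Barber, 2024) still use a full set of knockoffs. Conditional calibration (Luo et al., 2022) needs a separate calibration for each hypothesis. The method of Ahn et al. (2023) runs a randomization test for each feature, and its near-optimality is conjectured for isotropic linear models. One-at-a-time knockoffs (Guan et al., 2025) relax the joint constraint in fixed-design linear models, but control FDR only asymptotically unless calibration is added. The closest precedent is Weinstein et al. (2017), who append any number of fake columns and count how many are selected. Their argument needs the fake columns to be exchangeable with all the nulls, and they assume i.i.d. design entries.

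**Our Contributions.** We define knockoffs for every real $\kappa>0$ and dependent features. They control FDR for any response distribution and any ranking algorithm, with one fit on $d$ columns (Theorem 3.2). Joint exchangeability is replaced by a consistency condition on small subsets. We show how to meet this condition with decoys that are asymptotically as good as CRT resamples (Proposition 3.3 and Theorem 3.4). We then find the limiting behavior of the procedure when $\kappa$ is of order $1/d$, simultaneously for all algorithms (Theorem 4.1). The algorithm performs as it would on clean data, and its list is cut where conditional randomization would cut it. Finally, we give designs on which this achieves almost full power and no multi-knockoff procedure has any (Theorem 4.5).

## 2 BACKGROUND ON KNOCKOFFS

We observe $N$ i.i.d. samples from $P^{XY}$, stacked as $(\mathbf X,\mathbf Y)$. Feature $j$ is null, written $j\in\mathcal H_0$, if $X_j$ and $Y$ are independent given $X_{-j}$. The FDR of a selected set $\hat{\mathcal S}$ is $\mathbb E\big[|\hat{\mathcal S}\cap\mathcal H_0|/(|\hat{\mathcal S}|\vee1)\big]$.

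For an integer $\kappa\ge1$, *multi-knockoffs* of $X^0=X$ are vectors $X^1,\dots,X^\kappa$, independent of $Y$ given $X$, such that permuting $(X_j^0,\dots,X_j^\kappa)$ separately for each $j$ preserves the joint law. The procedure of Gimenez and Zou (2019) computes importance scores that are equivariant under these permutations. Feature $j$ *wins* if its original has the highest of its $\kappa+1$ scores, with ties broken at random, and *loses* otherwise. Let $\tau_j$ be the gap between its two highest scores. The procedure selects the winners with $\tau_j\ge t$, for the smallest $t>0$ such that

$$\frac{1+\#\{j\text{ loses},\ \tau_j\ge t\}}{\kappa\,(\#\{j\text{ wins},\ \tau_j\ge t\}\vee1)}\le q. \tag{1}$$

The case $\kappa=1$ is the usual knockoff+ filter.

We write $X^{(j)}$ for $X$ with its $j$th coordinate redrawn from the law of $X_j$ given $X_{-j}$, and $\mathbf X^{(j)}$ when this is done in every row. If $R(\mathbf X,\mathbf Y)$ is a list of features, then

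$$\sum_{j=1}^d\mathbb P\big(j\in R(\mathbf X^{(j)},\mathbf Y)\big) \tag{2}$$

bounds its expected number of nulls, since resampling a null does not change the law of the data. We call (2) the *CRT calibration* of the list. For the list of exact CRT $p$-values below $t$ it equals $dt$, the bound used by BH. It will be our benchmark.

**The Cost of Joint Exchangeability** Let $\Sigma$ be the covariance of $X$ and let $s_j=\frac12\mathbb E(X^0_j-X^1_j)^2$. Multi-knockoffs must satisfy $\operatorname{diag}(s)\preceq\frac{\kappa+1}{\kappa}\Sigma$. A single small eigenvalue of $\Sigma$ can therefore force most copies to be nearly equal to their originals. Li and Fithian (2021) studied the resulting failure for fixed designs. There is also a computational cost: a generic exact sampler that only queries an unnormalized density needs a number of queries exponential in the number of coordinates it changes (Bates et al., 2021). Both difficulties come from changing all the coordinates at once.

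## 3 FRACTIONAL KNOCKOFFS

**Two Natural Attempts That Fail** We want to overwrite a secret set $A$ of features so that the resulting data reveal nothing about which nulls lie in $A$. One could redraw $X_A$ from its law given $X_{-A}$. To see the problem, take two standard Gaussian features with correlation $r\neq0$, and $Y=X_1$. The redrawn first feature has covariance $r^2$ with $Y$ when $A=\{1\}$, and covariance $0$ when $A=\{1,2\}$. The data thus reveal whether the null feature was overwritten. One could instead redraw each $X_j$, $j\in A$, independently from its law given $X_{-j}$. This changes the joint law of the features, which again reveals $A$. The definition below rules out both leaks.

### 3.1 Fractional Knockoff Selection Procedure

**Definition 3.1.** A *consistent knockoff family* for $P^X$ consists of a nonempty collection $\mathcal A$ of subsets of $\{1,\dots,d\}$, closed under taking subsets, and a law $M_A$ on pairs $(X,\tilde X)$ for each $A\in\mathcal A$, with two properties.

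* **Exchangeability:** under $M_A$ we have $X\sim P^X$ and $\tilde X_{-A}=X_{-A}$, and swapping $X_j$ with $\tilde X_j$ preserves the law for each $j$.
* **Consistency:** for $j\in A$, the pair $(X,\tilde X_{-j})$ has the same law under $M_A$ and $M_{A\setminus\{j\}}$.

The sets in $\mathcal A$ are called *admissible*.

Restricting an ordinary knockoff to each subset gives such a family. The converse fails: laws that agree on their overlaps need not be the marginals of any joint law. The same distinction underlies the relaxations of Sherali and Adams (1990), and it is the source of our gains.

> **Algorithm 1: Fractional Knockoff Selection Procedure**
>
> **Input:** data $(\mathbf X,\mathbf Y)$, a consistent family, a ranking algorithm, a real $\kappa>0$ and a level $q\in(0,1)$.
>
> 1. Put each feature in $A$ independently with probability $\theta=\kappa/(1+\kappa)$. If $A\notin\mathcal A$, set $\tilde{\mathbf X}=\mathbf X$ and return $\emptyset$.
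> 2. Draw each row of $\tilde{\mathbf X}$ from $M_A$ given the corresponding row of $\mathbf X$, independently and without using $\mathbf Y$.
> 3. Run the ranking algorithm on $(\tilde{\mathbf X},\mathbf Y)$ without disclosing $A$. Let $R_r$ be its top $r$ features.
> 4. Let $\hat r$ be the largest $r\ge1$ satisfying the following inequality, or $0$ if there is none:
> $$\frac{1+|R_r\cap A|}{\kappa\,(|R_r\setminus A|\vee1)}\le q.$$
>
> **Output:** $\hat{\mathcal S}=R_{\hat r}\setminus A$.

We call the features in $A$ *decoys*. There are about $\kappa$ decoys per untouched feature, and the stopping rule has the same form as (1). The ranking algorithm may be randomized, and it need not satisfy any symmetry.

**Lemma 3.1.** *Given an admissible $A$, the law of $(\tilde{\mathbf X},\mathbf Y)$ depends on $A$ only through $A\setminus\mathcal H_0$.*

The labels of the nulls therefore act as independent biased coins, as in asymmetric masking of $p$-values (Chao and Fithian, 2021).

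**Theorem 3.2.** *For every consistent family, every law of $Y$ given $X$, every ranking algorithm and every $\kappa>0$, Algorithm 1 has FDR at most $q$.*

Both results are proved in Appendix B.1. For power, each decoy should be as different from its original as a CRT resample is. Let $M_j^{\mathrm{CRT}}$ be the law of $(X,X^{(j)})$.

**Definition 3.2.** A sequence of consistent families, indexed by $d\to\infty$, is *lossless* if:

* for each fixed $n$, the fraction of $n$-element sets that are admissible tends to one;
* all singletons are eventually admissible, and $\max_j\mathrm{TV}(M_{\{j\}},M_j^{\mathrm{CRT}})\to0$.

### 3.2 Gaussian Fractional Knockoffs

Let $X\sim\mathcal N(0,\Sigma)$ and $\Omega=\Sigma^{-1}$. Put $D=\operatorname{diag}(1/\Omega_{jj})$ and $\bar\Omega=D^{1/2}\Omega D^{1/2}$. Call $A$ admissible if $\bar\Omega_{AA}\preceq2I$, and in that case draw

$$\tilde X_A\mid X\ \sim\ \mathcal N\big((X-D\Omega X)_A,\ (2D-D\Omega D)_{AA}\big). \tag{3}$$

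**Proposition 3.3.** *Formula (3) defines a consistent family, which is lossless if $\lambda_{\max}(\bar\Omega)=o(d)$. Conversely, if the $\Sigma_{jj}$ and $\Omega_{jj}$ are uniformly bounded and some lossless family exists, then $\lambda_{\max}(\bar\Omega)=o(d)$.*

With $A=\{1,\dots,d\}$, formula (3) is the conditional independence knockoff of Liu and Rigollet (2019), which exists only if $\lambda_{\max}(\bar\Omega)\le2$. Since $\lambda_{\max}(\bar\Omega)\le d$ always holds, our condition excludes only the largest possible order of magnitude. The proof is in Appendix A.1.

### 3.3 General Feature Distributions

Let $P^X$ have a positive density $p$ with respect to a product measure, with conditional densities $p(\cdot\mid x_{-j})$ defined everywhere. Let $\chi\ge0$ be a measurable function that changes by at most one when one coordinate changes. The set $\{\chi=0\}$ is exceptional, and we assume nothing about $p$ there. For $j\ne k$ define the interaction

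$$J_{jk}=\sup\left|\log\frac{p(x)\,p(x^{jk})}{p(x^j)\,p(x^k)}\right|\in[0,\infty].$$

Here $x^j$, $x^k$ and $x^{jk}$ are obtained from $x$ by substituting a value $y_j$, a value $y_k$, or both. The supremum runs over all choices with $\chi>0$ at the four points.

**Theorem 3.4.** *Suppose that $\chi(X)\to\infty$ in probability and that $d^{-2}\sum_{j\ne k}(J_{jk}\wedge1)\to0$. Then $P^X$ has a lossless family. If each feature takes at most $b$ values, one row can be sampled exactly using at most $b^{|A|}$ evaluations of $\chi$ and of the unnormalized density.*

The theorem covers:

* all positive graphical models with $o(d^2)$ edges;
* dense Ising models with vanishing couplings, such as the Sherrington–Kirkpatrick model at any fixed temperature;
* hidden Markov models with positive emissions and transition probabilities bounded below;
* well-separated mixtures of two product distributions.

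Appendix A.2 gives the construction and checks these examples. The family is exactly consistent for every $d$, so Theorem 3.2 applies in finite samples.

## 4 POWER AND STABILITY

### 4.1 A Bounded Number of Decoys Suffices

We let $d,N\to\infty$ at arbitrary relative rates. We study the regime in which most features carry a bounded amount of information, so that the position of the cutoff affects power to first order.

**Assumption 4.1.** Given $X=x\in\mathbb R^d$, the outcome is either $\mathcal N(F(x),1)$ or Bernoulli with log-odds $F(x)$, where $F\in C^2(\mathbb R^d)$. There are a constant $K$ and a set $\mathcal W$ of $d-o(d)$ features such that, for distinct $j,k\in\mathcal W$,

$$\mathbb E\,e^{X_j^2/K^2}\le2,\qquad|\partial_jF|\le\frac K{\sqrt N},\qquad|\partial_j\partial_kF|\le\frac{\gamma_{jk}}{\sqrt N},$$

where $d^{-2}\sum_{j\ne k\in\mathcal W}(\gamma_{jk}\wedge1)\to0$.

This includes linear and logistic models with coefficients of order $N^{-1/2}$, their additive analogues, and smooth neural networks of fixed size with input weights of that order. The features outside $\mathcal W$ may have arbitrarily strong effects.

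Let $f$ denote the conditional density of the outcome, and define on the clean data

$$\rho_j=\prod_{i=1}^N\frac{f(Y_i\mid X_{i,-j})}{f(Y_i\mid X_i)}.$$

This is the likelihood ratio of the law of $(\mathbf X^{(j)},\mathbf Y)$ to that of $(\mathbf X,\mathbf Y)$. It has mean one, and it equals one when $j$ is null. For any list $R$, the sum $\sum_{j\in R}\rho_j$ is therefore at least the number of nulls in $R$, and its expectation is exactly the CRT calibration (2). The $\rho_j$ depend on the unknown $F$. Our main theorem says that the decoys nevertheless sample the features in proportion to them.

**Theorem 4.1.** *Suppose that Assumption 4.1 holds and the family is lossless. Fix $m>0$ and take $\theta=m/d$. Given clean data $(\mathbf X,\mathbf Y)$, let $A^*$ contain each $j$ independently with probability*

$$\pi_j=\frac{\theta\rho_j}{1-\theta+\theta\rho_j}.$$

*Then the total variation distance between the laws of $(\tilde{\mathbf X},\mathbf Y,A)$ and $(\mathbf X,\mathbf Y,A^*)$ tends to zero.*

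We prove this in Appendix B.2. The ranking algorithm does not appear in the statement, so it may be discontinuous, tuned by cross-validation, or otherwise impossible to analyze. In the next two results $R_r$ is its list on *clean* data, and $V(r)=\sum_{j\in R_r}\rho_j$.

**Corollary 4.2.** *In the setting of Theorem 4.1, take any ranking algorithm and any $\varepsilon\in(0,1)$. Let $r^\pm$ be the largest $r$ with $V(r)\le qr\pm3\varepsilon d$, or $0$ if there is none. A run of Algorithm 1 can be coupled with a clean data set so that*

$$\liminf_{d\to\infty}\ \mathbb P\big(R_{r^-}\setminus A\subseteq\hat{\mathcal S}\subseteq R_{r^+}\big)\ge1-\frac1{m\varepsilon^2}.$$

The number of decoys needed for a given accuracy does not depend on $d$, on $N$ or on the algorithm. If the algorithm obeys a law of large numbers, we obtain its exact limiting power.

**Corollary 4.3.** *Suppose in addition that there are deterministic functions $v,\psi$ such that, for each $u\in[0,1]$,*

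$$V(\lfloor ud\rfloor)/d\to v(u),\qquad|R_{\lfloor ud\rfloor}\setminus\mathcal H_0|/d\to\psi(u)$$

*in probability. Suppose that $u^*=\sup\{u:v(u)\le qu\}$ also equals $\sup\{u:v(u)<qu\}$, where $\sup\emptyset=0$. The following limits hold in probability as $d\to\infty$ and then $m\to\infty$.*

1. *(Power.) We have $|\hat{\mathcal S}|/d\to u^*$ and $|\hat{\mathcal S}\setminus\mathcal H_0|/d\to\psi(u^*)$.*
2. *(Stability.) Suppose that, for each $m$, replacing $\mathbf X$ by $\tilde{\mathbf X}$ changes only $o_P(d)$ members of the top $\lfloor u^*d\rfloor$. Then $|\hat{\mathcal S}\,\triangle\,R_{\lfloor u^*d\rfloor}(\mathbf X,\mathbf Y)|/d\to0$.*

*Moreover, $v(u)$ is the limit of the CRT calibration (2) of $R_{\lfloor ud\rfloor}$, divided by $d$.*

Both corollaries are proved in Appendix B.3. For a deterministic ranking algorithm with $u^*>0$, part 2 says that two runs on the same data agree on almost all of their discoveries.

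To compare with BH, rank by exact CRT $p$-values whose empirical distribution function converges to an increasing bijection $G$ of $[0,1]$. Then $v(G(t))=t$, and the condition $v(u)\le qu$ becomes $t\le qG(t)$. This is the limiting BH threshold (Genovese and Wasserman, 2002). Algorithm 1 thus attains the limiting power of BH while keeping a finite-sample guarantee. It does not need $p$-values, however: any scores from a single fit can be used.

### 4.2 Application: A Design on Which All Multi-knockoffs Fail

The next bound is a Model-X counterpart of the whiteout phenomenon of Li and Fithian (2021). It holds for every integer $\kappa\ge1$, every construction, Gaussian or not, and all importance scores.

**Proposition 4.4.** *Let $Y=\beta^\top X+\mathcal N(0,1)$, with $X$ square integrable. Every multi-knockoff procedure (1) satisfies*

$$\mathbb E|\hat{\mathcal S}|\le\frac1{c_q}\Big(2\log2+N\sum_j\beta_j^2s_j\Big),\qquad c_q=\log\frac2{1+q}-\frac{1-q}2>0.$$

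Now let $N=d$ and $X\sim\mathcal N(0,\Omega^{-1})$, where $\Omega=I+(\lambda/d)\mathbf 1\mathbf 1^\top$, $\lambda\to\infty$ and $\lambda=o(d)$. Pairwise correlations are only of order $1/d$. Fix $\omega\in(0,1)$ and $\mu>0$, and set $\beta_j=\mu/\sqrt N$ for $j\le\omega d$ and $\beta_j=0$ otherwise. Put $\sigma^2=1+\mu^2\omega(1-\omega)$. With $\bar\Phi$ the standard normal tail function, let $z^*$ be the unique solution of

$$\bar\Phi(z)=q\big[(1-\omega)\bar\Phi(z)+\omega\bar\Phi(z-\mu/\sigma)\big].$$

**Theorem 4.5.** *In this model the expected fraction of non-nulls selected by any multi-knockoff procedure tends to zero. For Algorithm 1 with decoys (3) and scores $T=N^{-1/2}\Omega\mathbf X^\top\mathbf Y$, the fraction tends in probability to $\bar\Phi(z^*-\mu/\sigma)$ as $d\to\infty$ and then $m\to\infty$. The stability conclusion of Corollary 4.3 also holds.*

For $q=0.1$, $\omega=0.02$ and $\mu=10$, we have $z^*<3$ and $\mu/\sigma>5.8$, so the limiting power exceeds $0.99$. The proofs are in Appendix C.

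## 5 DISCUSSION

Exact FDR control from a single fit does not require a knockoff for every feature, or even the existence of a useful full set of knockoffs. Consistency on small subsets is enough. With many weak signals, a bounded number of decoys calibrates an arbitrary algorithm to any fixed accuracy, without changing its asymptotic performance.

The results have limits. The detection threshold is still $1/(q\kappa)$, about $d/(qm)$, so a small $\kappa$ is unsuitable when signals are few. The power results are asymptotic and give no rate in $d$. Like BH, the procedure does not adapt to the proportion of nulls. The general sampler takes time exponential in the number of decoys, although the Gaussian sampler does not. Choosing $\kappa$ from the data over the whole range $(0,\infty)$ is a natural next question.

# APPENDIX

## A SAMPLING FRACTIONAL KNOCKOFFS

### A.1 Gaussian Features: Proof of Proposition 3.3

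Since $2D-D\Omega D=D^{1/2}(2I-\bar\Omega)D^{1/2}$, the covariance in (3) is positive semidefinite exactly for admissible $A$. Admissibility passes to subsets. From (3), $\operatorname{Cov}(\tilde X_A,X)=(\Sigma-D)_{A,\cdot}$ and

$$\operatorname{Cov}(\tilde X_A)=(\Sigma-2D+D\Omega D)_{AA}+(2D-D\Omega D)_{AA}=\Sigma_{AA}.$$

Thus any version of feature $j$ and any version of feature $k\ne j$ have covariance $\Sigma_{jk}$, and both versions of feature $j$ have the same variance. The pair is centered Gaussian, so exchangeability follows. Deleting coordinate $j$ from (3) gives the same formula for $A\setminus\{j\}$, which is consistency.

For $A=\{j\}$, formula (3) is the law of $X_j$ given $X_{-j}$. An inadmissible set has $\|\bar\Omega_{AA}-I\|_F>1$. For a uniformly random $n$-element set,

$$\mathbb E\|\bar\Omega_{AA}-I\|_F^2\le\frac{n^2}{d^2}\operatorname{tr}(\bar\Omega^2)\le\frac{n^2\lambda_{\max}(\bar\Omega)}d.$$

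Markov's inequality gives losslessness.

For the converse, apply Lemma B.2 below with $N=d$, Gaussian noise and $F(x)=N^{-1/2}\sum_jx_j$. In that case $\Gamma_{jk}=\bar\Omega_{jk}/\sqrt{\Omega_{jj}\Omega_{kk}}$. Hence $\lambda_{\max}(\bar\Omega)^2\le\sum_{j,k}\bar\Omega_{jk}^2\le\sum_{j,k}|\bar\Omega_{jk}|=o(d^2)$. ∎

### A.2 General Features: Proof of Theorem 3.4

We prescribe a density for the event that all the coordinates in a set move, and recover the exact set of moving coordinates by inclusion–exclusion. Symmetry comes from taking a minimum over swaps, as in a Metropolis step (compare Bates et al., 2021). A small holding probability keeps the result nonnegative. Raghavendra and Steurer (2009) use smoothing in a similar way to repair local distributions.

**Construction.** Fix $L>0$ and $\delta\in(0,1)$, and set

$$\eta(x)=(1-\delta)\exp\big(-(L-\chi(x))_+/\sqrt L\big).$$

Changing one coordinate changes $\log\eta$ by at most $1/\sqrt L$. Call $A$ admissible if

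$$\epsilon(A):=\sum_{j\ne k\in A}J_{jk}+\frac{|A|^2}{\sqrt L}\le(\delta/2)^{|A|},$$

where the sum is over ordered pairs. This property passes to subsets. For a set $B$, define

$$u_B(x,y_B)=p(x)\,\eta(x)^{|B|}\prod_{j\in B}p(y_j\mid x_{-j}).$$

Let $w_B(x,y_B)$ be the minimum of $u_B$ over the $2^{|B|}$ ways of swapping $x_j$ with $y_j$ for $j\in B$. For $S\subseteq B$, let $M_{B,S}$ be the image of the measure with density $w_B$ under $(x,y_B)\mapsto(x,\tilde x)$, where $\tilde x_S=y_S$ and $\tilde x_{-S}=x_{-S}$. Finally, put

$$M_A=\sum_{S\subseteq B\subseteq A}(-1)^{|B\setminus S|}M_{B,S}.$$

**Consistency and Exchangeability.** Let $j\in A$ and integrate a function that does not depend on $\tilde x_j$. When $j\in B\setminus S$, the terms $(B,S)$ and $(B,S\cup\{j\})$ cancel. The remaining terms form $M_{A\setminus\{j\}}$, which proves consistency. Iterating shows that the first marginal of $M_A$ is that of $M_\emptyset$, namely $P^X$.

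Each $M_{B,S}$ is invariant under swapping $x_j$ with $\tilde x_j$. For $j\in S$ this is the symmetry of $w_B$, and for $j\notin S$ the two coordinates are equal.

**Nonnegativity.** Let $A$ be admissible, of size $n\ge1$. Grouping the terms by $S$, it suffices to show that

$$g_S(x,y_S):=\sum_{B:\,S\subseteq B\subseteq A}(-1)^{|B\setminus S|}\int w_B\,dy_{B\setminus S}\ \ge0.$$

Suppose first that $\chi(x)>n$. Then $\chi>0$ at every point that agrees with $x$ outside $A$. Among these points, changing coordinate $k$ changes the density $p(\cdot\mid x_{-j})$ by a factor in $[e^{-J_{jk}},e^{J_{jk}}]$, for distinct $j,k\in A$. Indeed, the logarithm of the ratio has oscillation at most $J_{jk}$, and both densities integrate to one.

Swapping $x_k$ with $y_k$ leaves $p(x)p(y_k\mid x_{-k})$ unchanged. It therefore changes $\log u_B$ by at most $n/\sqrt L+\sum_{j\in B\setminus\{k\}}J_{jk}$. Performing the swaps one at a time gives $(1-\epsilon(A))u_B\le w_B\le u_B$. Since $\int u_B\,dy_{B\setminus S}=\eta(x)^{|B\setminus S|}u_S$,

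$$g_S\ge u_S\big[(1-\eta(x))^{|A\setminus S|}-2^n\epsilon(A)\big]\ge u_S\big[\delta^n-2^n\epsilon(A)\big]\ge0.$$

Suppose next that $\chi(x)\le n$. Admissibility gives $\sqrt L\ge2n^2$. At every point that agrees with $x$ outside $A$ we then have $\chi\le2n\le L/2$, and so $\eta\le\eta_0:=e^{-n^2}$. Bound $w_B$ by the value of $u_B$ at a swap within $S$ that attains the minimum defining $w_S$. Integration gives $\int w_B\,dy_{B\setminus S}\le\eta_0^{|B\setminus S|}w_S$. Therefore

$$g_S\ge w_S\big[2-(1+\eta_0)^n\big]\ge w_S\,(2-e^{1/e})\ge0.$$

**Losslessness.** Choose $L\to\infty$ slowly enough that $\mathbb P(\chi(X)<L)\to0$. Let

$$a=\frac1L+\frac1{d^2}\sum_{j\ne k}(J_{jk}\wedge1)\to0,$$

and take $\delta=1/\log(1/a)$ for large $d$. By Markov's inequality, a uniformly random $n$-element set satisfies $\epsilon(A)\le(1+n^2)\sqrt a$ with probability tending to one. This bound is $o(\delta^n)$, so the set is admissible with probability tending to one. Every singleton has $\epsilon(A)\le\sqrt a$ and is eventually admissible.

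Under $M_{\{j\}}$, the CRT resample $X^{(j)}$ is accepted with probability $\eta(X)\wedge\eta(X^{(j)})$, and otherwise $\tilde X=X$. Hence

$$\mathrm{TV}(M_{\{j\}},M_j^{\mathrm{CRT}})\le2\,\mathbb E[1-\eta(X)]\le2\delta+2\,\mathbb P(\chi(X)<L)\to0.$$

**Sampling.** Given $x$, draw $(S,y_S)$ with density $g_S(x,y_S)/p(x)$ and substitute $y_S$ into $x$. This density does not involve the normalizing constant of $p$. It uses $p$ and $\chi$ only at points that agree with $x$ outside $A$. ∎

**Examples.** For the first three examples take $\chi\equiv d$. In a graphical model, $J_{jk}=0$ for nonadjacent features. In an Ising model with $\pm1$ spins, $J_{jk}$ is four times the absolute coupling. In a hidden Markov model, $J_{jk}$ is at most the projective diameter of the product of transition and emission matrices between sites $j$ and $k$. A positive matrix of projective diameter $\Delta$ contracts Hilbert's metric by the factor $\tanh(\Delta/4)$ (Birkhoff, 1957), and positive diagonal matrices are isometries. Thus $J_{jk}$ decays geometrically in $|j-k|$.

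For the mixture, let $\phi(x)$ be the posterior log-odds of the first component, which is additive in the coordinates. By well separated we mean that $|\phi(X)|\to\infty$ in probability, while one coordinate changes $\phi$ by at most a constant $K$. Choose $t\to\infty$ slowly and put $\chi=(|\phi|-t)_+/K$. Up to an additive function, $\log p$ equals $\log(1+e^\phi)$. Its second derivative in $\phi$ is at most $e^{-|\phi|}$, so $J_{jk}\le K^2e^{2K-t}\to0$.

## B PROOFS

### B.1 Proof of Lemma 3.1 and Theorem 3.2

Let $j\in A\cap\mathcal H_0$. By consistency and a swap of all coordinates, $(\tilde X,X_{-j})$ has the same law under $M_A$ and $M_{A\setminus\{j\}}$. In both cases the law of $Y$ given $(X,\tilde X)$ is its law given $X_{-j}$. Hence $(\tilde X,Y)$ has the same law in both cases. The rows are i.i.d. given $A$, so removing the nulls from $A$ one at a time proves the lemma.

We use the following part of Theorem 3 of Barber and Candès (2015). Consider $p$-values in a fixed order, such that the null ones are i.i.d., stochastically at least uniform, and independent of the others. Fix $c\in(0,1)$, and let $\hat r$ be the largest $r$ with

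$$\frac{1+\#\{j\le r:p_j>c\}}{\#\{j\le r:p_j\le c\}\vee1}\le\frac{1-c}c\,q.$$

Then selecting $\{j\le\hat r:p_j\le c\}$ has FDR at most $q$.

Consider an auxiliary experiment. Draw $A$ as in step 1, but never abort. If $A\setminus\mathcal H_0$ is admissible, draw $(\tilde{\mathbf X},\mathbf Y)$ from the law associated with that set. Otherwise draw clean data. Then perform steps 3 and 4.

Condition on $A\setminus\mathcal H_0$ and on the ranking. The events $\{j\in A\}$ for null $j$ remain independent, each with probability $\theta$. Put $c=1-\theta$, and set $p_j=1$ for $j\in A$ and $p_j=c$ otherwise. Since $(1-c)/c=\kappa$, the cited theorem shows that the auxiliary experiment has FDR at most $q$.

By the lemma, the two experiments have the same law on the event $\{A\in\mathcal A\}$. Outside that event Algorithm 1 selects nothing. Its FDR is therefore at most $q$. ∎

### B.2 Proof of Theorem 4.1

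The idea is that the likelihood ratio created by a few random decoys factorizes, and that its average over $A$ tends to one.

Norms of functions of one sample are taken under $P^{XY}$. Let $\xi(x,y)=y-\mathbb E[Y\mid X=x]$, so that $\mathbb E[\xi^2\mid X]\le1$ and $\mathbb E[\xi^4\mid X]\le3$. For $j,k\in\mathcal W$ and $A\subseteq\mathcal W$, put

$$h_j(x)=\sqrt N\,\mathbb E\big[F(X^{(j)})-F(X)\mid X=x\big],\qquad h_A=\sum_{j\in A}h_j,\qquad\Gamma_{jk}=\mathbb E[\xi^2h_jh_k].$$

By Assumption 4.1, $\|h_j\|_4$ is bounded by a constant that depends only on $K$.

Let $1+\ell_A$ be the density of $(\tilde X,Y)$ given $A$, relative to $P^{XY}$. Since $\tilde X\sim P^X$,

$$1+\ell_A(x,y)=\frac{\mathbb E[f(y\mid X)\mid\tilde X=x]}{f(y\mid x)}.$$

Define $\ell_j^*$ in the same way from $M_j^{\mathrm{CRT}}$. Both functions have mean zero. On clean data we have $\rho_j=\prod_i(1+\ell_j^*(X_i,Y_i))$, and we set $\Lambda_A=\prod_i(1+\ell_A(X_i,Y_i))$.

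Call a sequence $A=A_d$ *regular* if its terms are admissible subsets of $\mathcal W$ of bounded size, with $\sum_{j\ne k\in A}\gamma_{jk}\to0$. A limit proved for all regular sequences holds uniformly over sets with a common size bound and a common vanishing bound on this sum. Otherwise a sequence of worst sets would contradict it.

**Lemma B.1.** *Along a regular sequence, and for $j\in A$:*

1. *$\|\sqrt N\ell_A\|_4$ and $\|\sqrt N\ell_j^*\|_4$ are bounded;*
2. *$\|\sqrt N\ell_A-\xi h_A\|_2\to0$ and $\|\sqrt N\ell_j^*-\xi h_j\|_2\to0$;*
3. *$\|h_A\|_2^2\le2\sum_{j\in A}\|h_j\|_2^2+o(1)$.*

*Proof.* Let $f_t$ be the outcome density when $F=t$, and let $\xi$ be the centered outcome under $f_t$. There is an absolute constant $C$ such that

$$\|f_{t+s}/f_t-1-s\xi\|_{L^4(f_t)}\le Cs^2e^{Cs^2}\qquad\text{for all }s,t. \tag{4}$$

This follows from Taylor's formula. In the Gaussian case, the second derivative of the ratio in $s$ is $((\xi-s)^2-1)e^{s\xi-s^2/2}$, whose $L^4$ norm is at most $Ce^{Cs^2}$. In the logistic case the second derivative is bounded by $e^{|s|}$.

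Under $M_A$, let $U=\sqrt N(F(X)-F(\tilde X))$ and $\bar U(x)=\mathbb E[U\mid\tilde X=x]$. Since $|U|\le K\sum_{j\in A}|X_j-\tilde X_j|$, the variable $U$ is uniformly sub-Gaussian. Apply (4) with $t=F(\tilde X)$ and $s=U/\sqrt N$, and use Jensen's inequality. Doing the same under $M_j^{\mathrm{CRT}}$, we get

$$\|\sqrt N\ell_A-\xi\bar U\|_4=O(N^{-1/2}),\qquad\|\sqrt N\ell_j^*-\xi h_j\|_4=O(N^{-1/2}).$$

This proves part 1, and reduces part 2 to the claim

$$\|\bar U-h_A\|_2\to0. \tag{5}$$

Let $U_j$ be $\sqrt N$ times the change in $F(\tilde X)$ when $\tilde X_j$ alone is replaced by $X_j$. Telescoping over the coordinates gives

$$\Big|U-\sum_{j\in A}U_j\Big|\le\sum_{j\ne k\in A}\gamma_{jk}|X_j-\tilde X_j||X_k-\tilde X_k|,$$

and the right side tends to zero in $L^2$. By consistency and exchangeability, $(\tilde X,X_j)$ has the same law under $M_A$ as under $M_{\{j\}}$. Under $M_j^{\mathrm{CRT}}$, the conditional mean of $U_j$ given $\tilde X$ is $h_j(\tilde X)$. For any function $\varphi$ with $|\varphi|\le1$, the Cauchy–Schwarz inequality gives

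$$\Big|\int\varphi(\tilde x)\,U_j\,d(M_{\{j\}}-M_j^{\mathrm{CRT}})\Big|=O\big(\mathrm{TV}(M_{\{j\}},M_j^{\mathrm{CRT}})^{1/2}\big),$$

uniformly in $\varphi$. So $\mathbb E[U_j\mid\tilde X]-h_j(\tilde X)\to0$ in $L^1$. This difference is bounded in $L^4$, so it also tends to zero in $L^2$. Summing over $j\in A$ proves (5).

For part 3, let $\Psi(x)=\sqrt N(F(x)-F(x^\circ))$, where $x^\circ$ is $x$ with its coordinates in $A$ set to zero. Then $\|\Psi\|_2$ is bounded and $U=\Psi(X)-\Psi(\tilde X)$. For $j\in A$ we have $h_j=\mathbb E[\Psi\mid X_{-j}]-\Psi$, so $-\mathbb E[\Psi h_j]=\|h_j\|_2^2$. As $X$ and $\tilde X$ have the same law,

$$\|\bar U\|_2^2\le\mathbb EU^2=-2\,\mathbb E[\Psi\bar U]=2\sum_{j\in A}\|h_j\|_2^2+o(1).$$

Together with (5), this proves part 3. ∎

Part 3 shows that the existence of a lossless family forces most pairs of features to carry nearly orthogonal information.

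**Lemma B.2.** $d^{-2}\sum_{j\ne k\in\mathcal W}|\Gamma_{jk}|\to0$.

*Proof.* Fix $n\ge2$ and draw an $n$-element set $A\subseteq\mathcal W$ uniformly. With probability tending to one it is admissible, and $\sum_{j\ne k\in A}\gamma_{jk}$ lies below a deterministic sequence tending to zero. For such a set and $j\in A$, split $A\setminus\{j\}$ into $A_+$ and $A_-$ according to the sign of $\Gamma_{jk}$. Part 3 of Lemma B.1 applies to both subsets, so

$$\sum_{k\in A\setminus\{j\}}|\Gamma_{jk}|=\mathbb E\big[\xi^2h_j(h_{A_+}-h_{A_-})\big]\le\|h_j\|_2\big(\|h_{A_+}\|_2+\|h_{A_-}\|_2\big)\le C\sqrt n+o(1).$$

Here $C$ depends only on $K$. The $\Gamma_{jk}$ are bounded, so the remaining sets contribute $o(1)$ on average. Averaging over $A$ and $j$ bounds the limit superior in the lemma by $C\sqrt n/(n-1)$. Now let $n\to\infty$. ∎

Call $A$ *good* if it is an admissible subset of $\mathcal W$ with $\sum_{j\ne k\in A}(\gamma_{jk}+|\Gamma_{jk}|)\le a_d$. By Lemma B.2 and Markov's inequality, we can choose $a_d\to0$ so that, for each fixed $n$, almost all $n$-element sets are good. The set drawn in Algorithm 1 has mean size $m$ and is uniform given its size. It is therefore good with probability tending to one.

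**Lemma B.3.** *The following hold on clean data, for each fixed $n$.*

1. *$\Lambda_A-\prod_{j\in A}\rho_j\to0$ in probability, uniformly over good sets with $|A|\le n$.*
2. *$\lim_{b\to\infty}\limsup_d\sup_A\mathbb E(\Lambda_A-b)_+=0$, with the supremum over the same sets.*
3. *$\lim_{b\to\infty}\limsup_d d^{-1}\sum_j\mathbb E(\rho_j-b)_+=0$.*
4. *$d^{-1}\sum_j\rho_j\to1$ and $d^{-1}\max_j\rho_j\to0$ in $L^1$.*

*Proof.* We use the standard expansion from local asymptotic normality. Let $\ell>-1$ have mean zero, with $\|\sqrt N\ell\|_4$ bounded, and let $\ell^{(i)}$ be its value on sample $i$. Since $N\|\ell\|_4^4\to0$, both $\max_i|\ell^{(i)}|$ and $\sum_i(\ell^{(i)})^2-N\|\ell\|_2^2$ tend to zero in probability. Hence

$$\sum_i\log(1+\ell^{(i)})=\sum_i\ell^{(i)}-\tfrac N2\|\ell\|_2^2+o_P(1).$$

Take a sequence of good sets of size at most $n$, and put $S_j=N^{-1/2}\sum_i(\xi h_j)(X_i,Y_i)$. Goodness gives $\|\xi h_A\|_2^2=\sum_{j\in A}\Gamma_{jj}+o(1)$. By Lemma B.1,

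$$\log\rho_j=S_j-\tfrac12\Gamma_{jj}+o_P(1),\qquad\log\Lambda_A=\sum_{j\in A}\big(S_j-\tfrac12\Gamma_{jj}\big)+o_P(1). \tag{6}$$

The $S_j$ are tight, so part 1 follows.

Pass to a subsequence on which $|A|$ is constant and the $\Gamma_{jj}$, $j\in A$, converge. By Lyapunov's central limit theorem, the $S_j$ converge jointly to independent centered normal variables. Thus the $\rho_j$ converge to independent lognormal variables of mean one, and $\Lambda_A$ converges to their product $\Lambda$. It follows that

$$\mathbb E(\Lambda_A-b)_+=1-\mathbb E(\Lambda_A\wedge b)\to\mathbb E(\Lambda-b)_+.$$

The variance of $\log\Lambda$ is bounded in terms of $n$ and $K$, which proves part 2. The same argument applies to $\rho_j$, uniformly over $j\in\mathcal W$. The other $o(d)$ features have $\mathbb E\rho_j=1$, so part 3 follows.

The joint convergence also shows that $\operatorname{Cov}(\rho_j\wedge b,\rho_k\wedge b)\to0$ uniformly over good pairs. All but $o(d^2)$ pairs are good, so the variance of $d^{-1}\sum_j(\rho_j\wedge b)$ tends to zero. With part 3 and $\mathbb E\rho_j=1$, this gives the first limit in part 4. The second follows from $\max_j\rho_j\le b+\sum_j(\rho_j-b)_+$. ∎

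*Proof of Theorem 4.1.* As a reference law, take clean data together with an independent set $A$ drawn as in step 1. Relative to this law, $(\tilde{\mathbf X},\mathbf Y,A)$ has density $\Lambda_A$, where $\Lambda_A=1$ for inadmissible $A$. The triple $(\mathbf X,\mathbf Y,A^*)$ has density

$$\Lambda_A^*=\frac{\prod_{j\in A}\rho_j}{\prod_{j=1}^d\big(1+\theta(\rho_j-1)\big)}.$$

By part 4 of Lemma B.3, the quantities $\theta\sum_j(\rho_j-1)$, $\theta\max_j|\rho_j-1|$ and $\theta^2\sum_j(\rho_j-1)^2$ all tend to zero in probability. The denominator therefore tends to one. By part 1 and the tightness of $|A|$ and $\Lambda_A$, we get $\Lambda_A-\Lambda_A^*\to0$ in probability under the reference law.

The total variation distance equals $\mathbb E(\Lambda_A-\Lambda_A^*)_+$. Since $\Lambda_A$ has mean one given $A$, this is at most

$$\mathbb E\big[(\Lambda_A-\Lambda_A^*)_+\wedge b\big]+\mathbb P(A\text{ is not good or }|A|>n)+\sup_{A\text{ good},\,|A|\le n}\mathbb E(\Lambda_A-b)_+.$$

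Let $d\to\infty$, then $b\to\infty$, then $n\to\infty$. By part 2 of Lemma B.3, the bound tends to zero. ∎

### B.3 Proof of Corollaries 4.2 and 4.3

*Corollary 4.2.* We may assume $m\varepsilon^2>1$, so that $1/m<\varepsilon$. Couple the two triples of Theorem 4.1 so that they agree with probability tending to one, and give the ranking algorithm the same random seed in both. The decoy set is admissible with probability tending to one.

Given the clean data and the ranking, Kolmogorov's maximal inequality bounds the probability that

$$\max_r\Big||R_r\cap A^*|-\sum_{j\in R_r}\pi_j\Big|>\varepsilon m$$

by $\sum_j\pi_j/(\varepsilon m)^2$. Part 4 of Lemma B.3 gives $\sum_j|\pi_j-\theta\rho_j|\to0$ and $\sum_j\pi_j\to m$ in probability. Recall that $1/\kappa=(1-\theta)d/m$. With limiting probability at least $1-1/(m\varepsilon^2)$ we therefore have, uniformly in $r$,

$$\Big|\frac{1+|R_r\cap A|}\kappa-V(r)\Big|\le2\varepsilon d+o(d),\qquad|R_r\setminus A|\vee1=r+o(d).$$

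On this event $r^-$ passes the test in step 4 if it is positive, and every $r$ that passes the test satisfies $V(r)\le qr+3\varepsilon d$. Thus $r^-\le\hat r\le r^+$. ∎

*Corollary 4.3.* For $r\le r'$ we have $0\le V(r')-V(r)\le b(r'-r)+\sum_j(\rho_j-b)_+$. By part 3 of Lemma B.3, the function $v$ is continuous. By monotonicity, the convergence to $v$ is uniform.

Fix $\zeta>0$. On $[u^*+\zeta,1]$ the function $v(u)-qu$ is bounded below by a positive constant. If $u^*>0$, it is negative at some point above $u^*-\zeta$. For small enough $\varepsilon$ we thus have $u^*-\zeta\le r^-/d\le r^+/d\le u^*+\zeta$ with probability tending to one.

Apply Corollary 4.2, and let $m\to\infty$ and then $\zeta\to0$. This gives $\hat r/d\to u^*$, so $\hat{\mathcal S}$ differs from the top $\lfloor u^*d\rfloor$ features of $(\tilde{\mathbf X},\mathbf Y)$ in a vanishing fraction of the $d$ features. By Theorem 4.1, that list contains $(\psi(u^*)+o_P(1))d$ non-nulls. This proves part 1, and part 2 follows from the triangle inequality.

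Finally, $V(r)/d\le d^{-1}\sum_j\rho_j$, and the right side converges in $L^1$. Hence $\mathbb EV(\lfloor ud\rfloor)/d\to v(u)$, and $\mathbb EV(r)$ is the CRT calibration of $R_r$. ∎

## C SUPPLEMENT ON THE COMPARISON WITH MULTI-KNOCKOFFS

### C.1 Proof of Proposition 4.4

Shuffle the $\kappa+1$ columns of each feature by independent uniform permutations. Call the result $W$, and let $L_j$ be the position of the original column of feature $j$. By exchangeability, the $L_j$ are i.i.d. uniform and independent of $W$.

Let $\bar W_j$ be the average of the columns of feature $j$. Given $W$, the vectors $W_j^{L_j}-\bar W_j$ are independent and centered. Bounding the mutual information by the expected divergence from $\mathcal N(\sum_j\beta_j\bar W_j,I)$ gives

$$I(L;W,\mathbf Y)\le\frac12\,\mathbb E\Big\|\sum_j\beta_j(W_j^{L_j}-\bar W_j)\Big\|^2=\frac N2\,\frac\kappa{\kappa+1}\sum_j\beta_j^2s_j. \tag{7}$$

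Let $\mathbb P_0$ be the law under which $L$ is independent of $(W,\mathbf Y)$, with the same marginals. By equivariance, the gaps $\tau_j$ and the positions of the top scores depend only on $(W,\mathbf Y)$ and independent randomness. Order the features by decreasing $\tau_j$. Under $\mathbb P_0$, the wins in this order are i.i.d. with probability $1/(\kappa+1)$. Let $n_r$ count the wins among the first $r$ features, and put $b=(1+q)/2$. Then

$$b^{-n_r}\exp\Big(-\frac{(b^{-1}-1)\,r}{\kappa+1}\Big)$$

is a nonnegative supermartingale starting at one.

If $|\hat{\mathcal S}|=n\ge1$, then by (1) some $r$ satisfies $n_r=n$ and $r\le(1+\kappa q)n\le(\kappa+1)bn$. The last inequality uses $\kappa\ge1$. At this $r$ the supermartingale is at least $e^{c_qn}$. Ville's inequality gives $\mathbb P_0(|\hat{\mathcal S}|\ge n)\le e^{-c_qn}$, and hence $\mathbb E_0e^{c_q|\hat{\mathcal S}|/2}\le2$. The Donsker–Varadhan inequality now yields

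$$\frac{c_q}2\,\mathbb E|\hat{\mathcal S}|\le I(L;W,\mathbf Y)+\log2,$$

and (7) completes the proof. ∎

### C.2 Proof of Theorem 4.5

**Multi-knockoffs.** Here $\Sigma=I-\frac\lambda{(1+\lambda)d}\mathbf 1\mathbf 1^\top$. Exchangeability gives $\operatorname{Cov}(X^0+X^1)=4\Sigma-2\operatorname{diag}(s)\succeq0$. Evaluating this quadratic form at $\mathbf 1$ gives $\sum_js_j\le2d/(1+\lambda)$. By Proposition 4.4, $\mathbb E|\hat{\mathcal S}|=O(1+d/\lambda)=o(d)$.

**Fractional knockoffs.** The family is lossless because $\lambda_{\max}(\bar\Omega)\le1+\lambda$, and Assumption 4.1 holds with $\gamma_{jk}=0$. Let $Z=\Omega X$. Then

$$\operatorname{Cov}(Z)=\Omega,\qquad\operatorname{Cov}(Z_j,Y)=\beta_j,\qquad\operatorname{Var}(Y)\to\sigma^2,\qquad h_j=-\sqrt N\beta_jZ_j/\Omega_{jj}.$$

For $j\ne k$, Wick's formula shows that all covariances between $(Z_jY,Z_j\xi)$ and $(Z_kY,Z_k\xi)$ are $O(\lambda/d)$. Fourth moments are bounded. By the central limit theorem and (6), the pairs $(T_j,\rho_j)$ and $(T_k,\rho_k)$ are asymptotically independent, uniformly in $j\ne k$. Moreover, $T_j$ is asymptotically $\mathcal N(\sqrt N\beta_j,\sigma^2)$.

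After feature $j$ is resampled, $(\Omega X^{(j)})_j$ is $\mathcal N(0,\Omega_{jj})$ and independent of $Y$. Therefore $\mathbb E[\rho_j1\{T_j\ge\sigma z\}]\to\bar\Phi(z)$. Put $G(z)=(1-\omega)\bar\Phi(z)+\omega\bar\Phi(z-\mu/\sigma)$. Apply Chebyshev's inequality, truncating the $\rho_j$ by part 3 of Lemma B.3. In probability,

$$\frac{\#\{j:T_j\ge\sigma z\}}d\to G(z),\qquad\frac1d\sum_{j:T_j\ge\sigma z}\rho_j\to\bar\Phi(z),\qquad\frac{\#\{j\notin\mathcal H_0:T_j\ge\sigma z\}}d\to\omega\bar\Phi(z-\mu/\sigma).$$

The function $G$ is a decreasing bijection from $\mathbb R$ to $(0,1)$. By monotonicity, the limits required in Corollary 4.3 hold with $v(G(z))=\bar\Phi(z)$ and $\psi(G(z))=\omega\bar\Phi(z-\mu/\sigma)$. By the monotone likelihood ratio property, $\bar\Phi/G$ decreases strictly from one to zero. The crossing condition thus holds with $u^*=G(z^*)$, which gives the stated power.

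Finally, replacing $\mathbf X$ by $\tilde{\mathbf X}$ shifts every $T_j$ with $j\notin A$ by the same amount, because the off-diagonal entries of $\Omega$ are equal. The relative order of these features is unchanged, so any top list changes in $O(|A|)$ members. Part 2 of Corollary 4.3 therefore applies. ∎
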